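\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\p{\partial}
\def\LT{{L^2(\O)}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cT{\mathcal{T}}
\def\cJ{\mathcal{J}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\bG{\mathbf{G}}
\def\be{\mathbf{e}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\begin{document}

\title[An Iterated Logarithm Law for a Point Tracking Problem]
{A Law of the Iterated Logarithm for the Finite Element Error of a Point
Tracking Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the logarithmic factor in the error of linear finite elements for an
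elliptic optimal control problem with point tracking and box constraints on a
convex polytope in $\R^d$, $d=2,3$. For any quasi-uniform sequence of meshes of
sizes $h_n\to0$, and for tracking points outside a null set that depends only on
the meshes, the error in the tracked values and the $L^{d/(d-1)}$ error in the
variational or postprocessed control are $O(h_n^2\ln n)$. Under geometric
refinement the usual factor $|\ln h|$ thus becomes $\ln|\ln h|$. On the unit
square and the unit cube we construct meshes for which the order $h_n^2\ln n$ is
reached along a subsequence at every position of a tracking point, under mild
nondegeneracy conditions. For one uniform refinement of the square we find the
exact constant in the law of the iterated logarithm for the tracked values.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Introduction}
Consider a bounded convex polygon or polyhedron $\O\subset\R^d$, $d\in\{2,3\}$.
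Given real numbers $\beta>0$ and $a<b$, distinct tracking points
$x_1,\ldots,x_J\in\O$ and targets $\xi_1,\ldots,\xi_J\in\R$, we denote by
$(\bar y,\bar u)$ the minimizer of
\begin{equation}\label{eq:OCP}
 \frac12\sum_{j=1}^J[y(x_j)-\xi_j]^2+\frac\beta2\|u\|_\LT^2
\end{equation}
among the pairs $(y,u)\in H^1_0(\O)\times\LT$ with
\begin{equation}\label{eq:Constraints}
 -\Delta y=u\quad\text{and}\quad a\le u\le b\qquad\text{in $\O$}.
\end{equation}
The state is approximated by $P_1$ elements on a quasi-uniform mesh of size $h$.
The control is either piecewise constant or treated by the variational
discretization of \cite{Hinze}. We are interested in the errors
\begin{equation}\label{eq:Errors}
 \cE_h^y=\Big(\sum_{j=1}^J[\bar y(x_j)-\bar y_h(x_j)]^2\Big)^{1/2},\qquad
 \cE_h^u=\|\bar u-u_h^*\|_{L^{d/(d-1)}(\O)}.
\end{equation}
Here $\bar y_h$ is the discrete optimal state. The function $u_h^*$ is the
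discrete optimal control for the variational discretization, and the
postprocessed control of \cite{MR} for the piecewise constant one.

Error estimates for this problem can be found in \cite{CGY,BDE,AOS,BMV,VM}, and
Brenner and Sung \cite{BS} recently derived the best of them by a single
argument. For the variational discretization in two dimensions they obtain
\begin{equation}\label{eq:Known}
 \cE_h^y+\cE_h^u\le Ch^2|\ln h|.
\end{equation}
In the other cases their bounds for $\cE_h^y$ are $O(h)$ if $d=2$ and
$O(h|\ln h|)$ if $d=3$. The postprocessed control was shown in \cite{BMV} to
converge with the order $h^2|\ln h|^2$ when $d=2$.

We ask how far \eqref{eq:Known} can be improved when the tracking points are
fixed and the mesh runs through a sequence $\cT_1,\cT_2,\ldots$ with sizes
$h_n\to0$. It turns out that the relevant factor is $\ln n$, the logarithm of the
\emph{index} of the mesh. We prove the following for both discretizations.
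\begin{enumerate}
\item[(i)] The estimate \eqref{eq:Known} holds for $d=2$ and $d=3$. If the
 tracking points avoid a null set determined by the meshes, then both errors are
 $O(h_n^2\ln n)$. This is $O(h_n^2\ln|\ln h_n|)$ if $h_n$ decreases
 geometrically (Theorem~\ref{thm:Upper}).
\item[(ii)] Let $\O=(0,1)^d$, and prescribe any increasing sequence of integers
 $1/h_n$. There is one sequence of meshes of these sizes for which
 $\cE_{h_n}^y$ fails to be $o(h_n^2\ln n)$ for \emph{all} data with
 $\bar u(x_1)\ne0$. For $d=3$ we assume that no other tracking point shares two
 coordinates with $x_1$. The same is true of $\cE^u_{h_n}$ if $\bar u$ is not
 constant. For $d=2$ and $h_n=2^{-n}$ the meshes can be nested
 (Theorem~\ref{thm:Lower}).
\item[(iii)] For a uniform refinement of the unit square that mixes red
 refinement with bisection, and for almost all tracking points, the upper limit
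 of $\cE_h^y/(h^2\ln|\ln h|)$ is an explicit constant
 (Theorem~\ref{thm:Exact}).
\end{enumerate}

\begin{remark}\label{rem:Nondegenerate}
The conditions in (ii) are mild, because a control bound is active at each
tracking point whose target is missed. For instance, if $J=1$, $a<0<b$ and
$\xi_1\neq0$, then they hold for every $x_1\in\O$ and every $\beta$
(cf.\ Remark~\ref{rem:Example}).
\end{remark}

The closest earlier results concern the Poisson problem. The logarithm cannot be
removed from its maximum norm error estimate \cite{Haverkamp,BLR,Andreev,Kopteva}.
Our basic meshes are variants of those of Andreev \cite{Andreev} and Kopteva
\cite{Kopteva}, in which the logarithm arises at one special point or line, and we
use their idea of writing the method as a difference scheme. On the other hand,
there is no logarithm in $L^p$ for $p<\infty$ \cite{RS}, or in the exponential
Orlicz norm \cite{Duran}. Lemma~\ref{lem:Exponential} is an interior version of
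the latter result of Dur\'an. To our knowledge, neither the sharp almost
everywhere rate nor the failure of second order convergence at every point has
been observed before.

Sections~\ref{sec:Continuous} and \ref{sec:Discrete} collect what we need about
the continuous and discrete problems. In Section~\ref{sec:SetUp} the errors are
expanded in terms of a function that depends only on the mesh. This leads to (i)
in Section~\ref{sec:Upper} and to (ii) and (iii) in Section~\ref{sec:Lower}.
Section~\ref{sec:Conclusion} comments on the scope of the results, and two
technical lemmas are proved in the appendices.

Constants, including those in $O(\cdot)$, depend on the mesh only through its
quasi-uniformity constant. They may depend on $\O$, on the set $D$ and the number
$\delta$ introduced below and, in statements about the control problem, on all
its data. The mesh size is always below a threshold with the same dependence.

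\section{Continuous Problem}\label{sec:Continuous}
Let $X=H^2(\O)\cap H^1_0(\O)$. Since $\O$ is convex, $S=(-\Delta)^{-1}$ is bounded
from $\LT$ to $X$ (cf.\ \cite{Grisvard}). Hence
$(S\phi)(x)=\int_\O G_x\phi\,dz$, where the Green's functions $G_x$ are bounded in
$\LT$ uniformly in $x\in\O$. We have
\begin{equation}\label{eq:Green}
 G_x(z)=\Phi(|x-z|)+\Psi(x,z),\qquad
 \Phi(r)=\begin{cases}-(\ln r)/(2\pi)&d=2,\\ 1/(4\pi r)&d=3,\end{cases}
\end{equation}
where $\Psi$ is symmetric, harmonic in each variable and locally bounded in
$\O\times\O$. Moreover $0\le G_x\in W^{1,6/5}_0(\O)$, and $G_x$ is of class $H^2$
outside any neighborhood of $x$.

Put $P(t)=\max(a,\min(b,t))$, $\bG=(G_{x_j})_{j=1}^J$, $\xi=(\xi_j)_{j=1}^J$ and
$\mu=(\bar y(x_j)-\xi_j)_{j=1}^J$. The adjoint state is $\mu\cdot\bG$, and the
optimality system (cf.\ \cite[Section~2]{BS}) reads
\begin{equation}\label{eq:OS}
 \bar u=P(w),\qquad w=-\beta^{-1}\mu\cdot\bG,\qquad
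 \mu=\int_\O\bG\,\bar u\,dz-\xi.
\end{equation}

We recall from \cite{BMV,BS} why $\bar u$ is regular. Let
$\cJ=\{j:\mu_j\neq0\}$. For $j\in\cJ$, let $\cH_j=(-\infty,a]$ if $\mu_j>0$ and
$\cH_j=[b,\infty)$ if $\mu_j<0$. For all small $\delta>0$, the closed balls
$\bar B(x_j,4\delta)$ are disjoint subsets of $\O$ and
\begin{equation}\label{eq:Saturation}
 w\in\cH_j\quad\text{on $B(x_j,4\delta)$}\qquad\forall\,j\in\cJ.
\end{equation}
Using a cut-off function supported in $B(x_j,2\delta)$, we replace $w$ near each
of these $x_j$ by a convex combination of $w$ and the endpoint of $\cH_j$. The
result is a function $\tilde w\in X$ that also satisfies \eqref{eq:Saturation}.
Thus $\bar u=P(\tilde w)\in C^{0,1/2}(\bar\O)$, and interior Schauder estimates
give
\begin{equation}\label{eq:Regularity}
 \bar y\in X\cap C^{2,1/2}_{\rm loc}(\O).
\end{equation}

\begin{remark}\label{rem:Example}
If $a<0<b$ and $\mu_1\ne0$, then $\bar u(x_1)\in\{a,b\}$ and $\bar u=0$ on $\p\O$.
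So $\bar u(x_1)\neq0$ and $\bar u$ is not constant. If $J=1$ and $a<0<b$, then
\eqref{eq:OS} shows that $\mu_1=0$ only for $\xi_1=0$.
\end{remark}

\section{Discrete Problems}\label{sec:Discrete}
Fix $\kappa>0$. By a \emph{mesh of size $h$} we mean a conforming simplicial
triangulation of $\O$ in which each element has diameter at most $2h$ and contains
a ball of radius $\kappa h$. We write $V_h\subset H^1_0(\O)$ for the $P_1$ space,
$I_h$ for nodal interpolation, $R_h$ for the Ritz projection onto $V_h$, and
$E_hv=v-R_hv$. For a sequence of meshes $\cT_n$, the subscript $n$ replaces $h$.

\subsection{The Two Discretizations}
Let $Q_h$ be either the identity on $\LT$ or the $L^2$ projection onto piecewise
constants. The pair $(\bar y_h,\bar u_h)$ minimizes \eqref{eq:OCP} among all
$(R_hSu,u)$ with $u=Q_hu$ and $a\le u\le b$. Define $G_{x,h}\in V_h$ by
\[
 \int_\O\nabla G_{x,h}\cdot\nabla\chi\,dz=\chi(x)\qquad\forall\,\chi\in V_h,
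\]
and put $\bG_h=(G_{x_j,h})_{j=1}^J$ and $\mu_h=(\bar y_h(x_j)-\xi_j)_{j=1}^J$. Then
(cf.\ \cite[Section~3]{BS})
\begin{equation}\label{eq:DOS}
 \bar u_h=P(-\beta^{-1}\mu_h\cdot Q_h\bG_h),\qquad
 \mu_h=\int_\O\bG_h\bar u_h\,dz-\xi.
\end{equation}
The quantities in \eqref{eq:Errors} are $\cE_h^y=|\mu_h-\mu|$ and
$u_h^*=P(-\beta^{-1}\mu_h\cdot\bG_h)$.

\subsection{Finite Element Tools}
We use two known estimates. The first is the standard bound
(cf.\ \cite{Ciarlet})
\begin{equation}\label{eq:Standard}
 \|E_hv\|_\LT+h|E_hv|_{H^1(\O)}+h^{d/2}\|E_hv\|_{L^\infty(\O)}
 \le Ch^2|v|_{H^2(\O)}\qquad\forall\,v\in X.
\end{equation}

From now on $D$ is a compact subset of $\O$, and $0<4\delta<\dist(D,\p\O)$. A
continuous piecewise linear function $v_h$ is \emph{discrete harmonic} in an open
set $B$ if $\int_\O\nabla v_h\cdot\nabla\chi\,dz=0$ for all $\chi\in V_h$
supported in $B$. The second estimate is a special case of the interior estimates
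of Schatz and Wahlbin \cite{SW1,SW2}. There is a constant $K_0\ge1$ such that, if
$B(x,r)$ lies within distance $3\delta$ of $D$, $r\ge K_0h$, and $v_h$ is discrete
harmonic in $B(x,r)$, then
\begin{equation}\label{eq:SW}
 \|v_h\|_{L^\infty(B(x,r/2))}+r\|\nabla v_h\|_{L^\infty(B(x,r/2))}
 \le Cr^{-d/2}\|v_h\|_{L^2(B(x,r))}.
\end{equation}

Suppose that $v\in X$ agrees with an affine function $\ell$ on such a ball.
Applying \eqref{eq:SW} to $\ell-R_hv$ and using \eqref{eq:Standard}, we find
\begin{equation}\label{eq:Affine}
 \|E_hv\|_{L^\infty(B(x,r/2))}+r\|\nabla E_hv\|_{L^\infty(B(x,r/2))}
 \le Ch^2r^{-d/2}|v|_{H^2(\O)}.
\end{equation}
By \eqref{eq:Standard}, the bound for the first term also holds for $r<K_0h$.

\section{Set-Up for the Error Analysis}\label{sec:SetUp}
\subsection{The Mesh Function}
For a symmetric $d\times d$ matrix $A$, let $q_A(z)=\frac12z\cdot Az$. We define a
symmetric matrix function $\Lambda_h$ with entries in $V_h$ by requiring that, for
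all $A$,
\begin{equation}\label{eq:Lambda}
 \int_\O\nabla(\Lambda_h:A)\cdot\nabla\chi\,dz
 =h^{-2}\int_\O\nabla(I_hq_A-q_A)\cdot\nabla\chi\,dz\qquad\forall\,\chi\in V_h.
\end{equation}
It depends only on the mesh. We split it as
\[
 \Lambda_h=\lambda_hI+\Lambda_h^0,\qquad\tr\Lambda_h^0=0.
\]
The next two lemmas show that $\Lambda_h$ accounts for the logarithm in the
pointwise error of every smooth function.

\begin{lemma}\label{lem:Dyadic}
Let $x\in D$, $h\le r\le\delta$ and $v\in X\cap C^2(\bar B(x,r))$. With
$r_k=2^{-k}r$ and $\omega(s)=\max_{\bar B(x,s)}|\nabla^2v|$, we have
\[
 |E_hv(x)|\le Ch^2\Big(r^{-d/2}|v|_{H^2(\O)}
 +\sum_{k\ge0,\ r_k\ge h}\omega(r_k)\Big).
\]
\end{lemma}
\begin{proof}
Let $\ell$ be the linear Taylor polynomial of $v$ at $x$, and let
$\eta\in C_c^\infty(B(0,1))$ equal $1$ on $B(0,1/2)$. The functions
$v_k=\eta((\cdot-x)/r_k)(v-\ell)\in X$ satisfy
$|v_k|_{H^2(\O)}\le Cr_k^{d/2}\omega(r_k)$. For any $m\geq0$,
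\begin{equation}\label{eq:Decomposition}
 v=(v-v_0)+\sum_{k=0}^{m-1}(v_k-v_{k+1})+v_m.
\end{equation}
The function $v-v_0$ is affine on $B(x,r/2)$, and $v_k-v_{k+1}$ vanishes on
$B(x,r_k/4)$. Choose $m$ with $h\le r_m<2h$. The lemma follows by applying
\eqref{eq:Standard} to $v_m$ and \eqref{eq:Affine} to the other terms.
\end{proof}

Fix $\rho\in C_c^\infty(\O)$ with $\rho=1$ within distance $3\delta$ of $D$.

\begin{lemma}\label{lem:Localization}
We have $\|\Lambda_h\|_\LT\le C$. For $x\in D$ and
$v\in X\cap C^{2,1/2}(\bar B(x,\delta))$,
\begin{align}
 |E_h(\rho q_A)(x)-h^2\Lambda_h(x):A|&\le Ch^2|A|,\label{eq:CutOff}\\
 |\Lambda_h(x)|&\le C|\ln h|,\label{eq:LogBound}\\
 |E_hv(x)-h^2\Lambda_h(x):\nabla^2v(x)|&\le
 Ch^2\big(|v|_{H^2(\O)}+\|v\|_{C^{2,1/2}(\bar B(x,\delta))}\big).
 \label{eq:Localization}
\end{align}
\end{lemma}
\begin{proof}
Let $\zeta=I_hq_A-q_A$, $\phi\in\LT$ and $\psi=S\phi$. By \eqref{eq:Lambda},
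\begin{align*}
 h^2\int_\O(\Lambda_h:A)\phi\,dz&=\int_\O\nabla\zeta\cdot\nabla R_h\psi\,dz\\
 &=-\int_\O\nabla\zeta\cdot\nabla E_h\psi\,dz+\int_\O\zeta\phi\,dz
 +\int_{\p\O}\zeta\,\p_n\psi\,ds.
\end{align*}
Since $|\zeta|+h|\nabla\zeta|\le Ch^2|A|$, the right-hand side is at most
$Ch^2|A|\|\phi\|_\LT$. Hence $\|\Lambda_h\|_\LT\le C$.

The function $I_h(\rho q_A)-R_h(\rho q_A)-h^2\Lambda_h:A$ therefore has $L^2$ norm
at most $Ch^2|A|$. It is discrete harmonic in $B(x,\delta)$, so \eqref{eq:SW} and
the bound $|\rho q_A-I_h(\rho q_A)|\le Ch^2|A|$ give \eqref{eq:CutOff}.

Now use Lemma~\ref{lem:Dyadic} with $r=\delta$, together with \eqref{eq:CutOff}.
For the function $\rho q_A$ we obtain \eqref{eq:LogBound}. For $v-\rho q_A$ with
$A=\nabla^2v(x)$ we have
$\omega(s)\le Cs^{1/2}\|v\|_{C^{2,1/2}(\bar B(x,\delta))}$, and we obtain
\eqref{eq:Localization}.
\end{proof}

\subsection{Two Auxiliary Estimates}
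The following lemmas are proved in Appendices~\ref{app:Green} and
\ref{app:Average}. The estimate \eqref{eq:G1} is classical \cite{Scott,Casas},
and bounds related to \eqref{eq:G4} appear in \cite{SW1,LP,BMV,BS}.

\begin{lemma}\label{lem:Green}
Let $x\in D$, $z\in\O$ and $\varrho=|x-z|+h$. Then
\begin{align}
 \|G_x-G_{x,h}\|_\LT&\le Ch^{2-d/2},\label{eq:G1}\\
 \|G_x-G_{x,h}\|_{L^{6/5}(\O)}&\le Ch,\label{eq:G2}\\
 \|G_x-G_{x,h}\|_{L^2(\O\setminus B(x,2\delta))}
 &\le Ch^2\big(1+|\Lambda_h^0(x)|\big),\label{eq:G3}\\
 |G_{x,h}(z)-\Phi(\varrho)|&\le C\big(1+h^{2-d/2}\varrho^{-d/2}\big).\label{eq:G4}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:Average}
For $v\in H^2(\O)$ and $0\le\phi\in W^{1,6/5}_0(\O)$, we have
\[
 \Big|\int_\O\phi\,[P(Q_hv)-P(v)]\,dz\Big|
 \le Ch^2\|\phi\|_{W^{1,6/5}(\O)}\|v\|_{H^2(\O)}.
\]
\end{lemma}

\subsection{An Expansion of the Error}
Let $\be_1,\ldots,\be_J$ be the standard basis of $\R^J$, and put
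\begin{equation}\label{eq:M}
 \Theta_h=h^2\Big(1+\max_{1\le j\le J}|\Lambda_h^0(x_j)|\Big),\qquad
 M=I+\frac1\beta\int_{\{a<\bar u<b\}}\bG\bG^T\,dz.
\end{equation}

\begin{proposition}\label{prop:Expansion}
For both discretizations there are symmetric matrices $M_h$ with
$I\le M_h\le CI$ such that
\begin{equation}\label{eq:Expansion}
 M_h(\mu_h-\mu)=h^2\sum_{j=1}^J\lambda_h(x_j)\bar u(x_j)\be_j+O(\Theta_h).
\end{equation}
If $\bar u\not\equiv0$, then $M_h\to M$ as $h\to0$. Furthermore,
\begin{alignat}{2}
 \cE_h^u&\le C(\cE_h^y+\Theta_h),&&\label{eq:ControlUpper}\\
 \cE_h^y&\le C(\cE_h^u+\Theta_h)&\qquad&\text{if $\bar u$ is not constant}.
 \label{eq:ControlLower}
\end{alignat}
\end{proposition}
\begin{proof}
We take $D=\{x_1,\ldots,x_J\}$.

\emph{Step 1: the bounds are active near the poles.}
The inequality \eqref{eq:G4} does not involve $\delta$, so we may fix its constant
first and decrease $\delta$ afterwards. It shows that, in a fixed neighborhood of
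$x_j$, the functions $G_{x_i,h}$ with $i\ne j$ are uniformly bounded and
\[
 G_{x_j,h}(z)\ge\tfrac12\Phi(|z-x_j|+h)-C.
\]
For $d=3$ this requires $|z-x_j|\ge Kh$ with a suitable constant $K$.
Consequently we can choose $\delta$ so small that, for $j\in\cJ$ and all $\nu$ in
a fixed neighborhood of $\mu$, the function $-\beta^{-1}\nu\cdot\bG_h$ takes values
in $\cH_j$ on $B(x_j,4\delta)$, except possibly on $B(x_j,Kh)$ when $d=3$.

Let $Z_h=\emptyset$ if $d=2$ and $Z_h=\bigcup_{j\in\cJ}B(x_j,(K+2)h)$ if $d=3$.
Put
\[
 U=\bigcup_{j\in\cJ}B(x_j,3\delta),\qquad
 \O'=\O\setminus\bigcup_{j\in\cJ}B(x_j,2\delta).
\]
Since $\cH_j$ is convex, we have, for the same $\nu$,
\begin{equation}\label{eq:DSaturation}
 P(-\beta^{-1}\nu\cdot\bG_h)=P(-\beta^{-1}\nu\cdot Q_h\bG_h)=P(Q_hw)=\bar u
 \qquad\text{on $U\setminus Z_h$}.
\end{equation}
By \eqref{eq:G3}, the function $w_h=-\beta^{-1}\mu\cdot\bG_h$ satisfies
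\begin{equation}\label{eq:Far}
 \|w_h-w\|_{L^2(\O')}\le C\Theta_h.
\end{equation}

\emph{Step 2: proof of \eqref{eq:Expansion}.}
Let $\hat u_h=P(Q_hw_h)$. The difference $\bar u_h-\hat u_h$ lies in the range of
$Q_h$ and equals $-\beta^{-1}\theta_h\,(\mu_h-\mu)\cdot Q_h\bG_h$, where
\[
 \theta_h=\int_0^1\mathbf 1_{(a,b)}
 \big(-\beta^{-1}[\mu+t(\mu_h-\mu)]\cdot Q_h\bG_h\big)\,dt\in[0,1].
\]
Define $M_h=I+\beta^{-1}\int_\O\theta_h(Q_h\bG_h)(Q_h\bG_h)^Tdz$. Then
$I\le M_h\le CI$ by \eqref{eq:G1}. Subtracting \eqref{eq:OS} from \eqref{eq:DOS},
we find that the $j$th component of $M_h(\mu_h-\mu)$ is
\begin{equation}\label{eq:ThreeTerms}
 -E_h\bar y(x_j)+\int_\O G_{x_j,h}[\hat u_h-P(Q_hw)]\,dz
 +\int_\O G_{x_j,h}[P(Q_hw)-P(w)]\,dz.
\end{equation}

The first term equals $h^2\lambda_h(x_j)\bar u(x_j)+O(\Theta_h)$, by
\eqref{eq:Regularity}, \eqref{eq:Localization} and $-\Delta\bar y=\bar u$.

In the second term the integrand vanishes on $U\setminus Z_h$ by
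\eqref{eq:DSaturation}. For $d=3$ the set $Z_h$ contributes $O(h^2)$, because
$|Z_h|\le Ch^3$ and $|G_{x_j,h}|\le C/h$. The elements that meet $\O\setminus U$
lie in $\O'$, so $\O\setminus U$ contributes $O(\Theta_h)$ by \eqref{eq:Far}.

The third term is unchanged if $w$ is replaced by $\tilde w$. Replacing
$G_{x_j,h}$ by $G_{x_j}$ then changes it by at most
\[
 \|G_{x_j}-G_{x_j,h}\|_{L^{6/5}(\O)}\|\tilde w-Q_h\tilde w\|_{L^6(\O)}\le Ch^2,
\]
and what remains is $O(h^2)$ by Lemma~\ref{lem:Average}. This proves
\eqref{eq:Expansion}. In view of \eqref{eq:LogBound}, it follows that
$\mu_h\to\mu$.

\emph{Step 3: the limit of $M_h$.}
The function $w$ is real analytic on the connected set $\O\setminus D$ and
vanishes on $\p\O$. If it were identically $a$ or $b$, then $\bar u\equiv0$.
Otherwise $\{w=a\}\cup\{w=b\}$ is a null set. Since $Q_h\bG_h\to\bG$ in $L^2$, we
then have $\theta_h\to\mathbf 1_{\{a<w<b\}}$ in measure, and $M_h\to M$.

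\emph{Step 4: the control.}
By \eqref{eq:DSaturation}, $u_h^*=\bar u$ on $U\setminus Z_h$. For $d=3$ we have
$\|u_h^*-\bar u\|_{L^{3/2}(Z_h)}\le Ch^2$. Write $u_h^*=P(w+f_h)$, where
\[
 f_h=(w_h-w)-\beta^{-1}(\mu_h-\mu)\cdot\bG_h.
\]
Then $|u_h^*-\bar u|\le|f_h|$ on $\O'$, and \eqref{eq:Far} yields
\eqref{eq:ControlUpper}.

If $\bar u$ is not constant, there are $\gamma>0$ and a closed ball
$B\subset\O'\setminus D$ on which $a+\gamma\le w\le b-\gamma$. By \eqref{eq:G4},
$f_h$ is uniformly bounded on $B$. Hence
$|u_h^*-\bar u|\ge\min(\gamma,|f_h|)\ge|f_h|/C$ on $B$. The components of $\bG$ are
linearly independent on $B$, since they are analytic in $\O\setminus D$ and have
different poles. By \eqref{eq:G1} we then have
$|\nu|\le C\|\nu\cdot\bG_h\|_{L^1(B)}$ for all $\nu\in\R^J$. Taking
$\nu=\mu_h-\mu$ and using \eqref{eq:Far}, we obtain \eqref{eq:ControlLower}.
\end{proof}

\section{Upper Bounds}\label{sec:Upper}
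It remains to understand where $\Lambda_h$ can be large.

\begin{lemma}\label{lem:Exponential}
There is a constant $\alpha>0$ such that
\[
 |\{x\in D:|\Lambda_h(x)|>t\}|\le Ce^{-\alpha t}\qquad\forall\,t>0.
\]
\end{lemma}
\begin{proof}
By compactness we may assume that $D$ is a cube of diameter at most $\delta/8$.
By \eqref{eq:CutOff} it suffices to consider $f=h^{-2}E_hv$, where $v=\rho q_A$
and $|A|=1$. The mean of $f$ over $D$ is bounded by \eqref{eq:Standard}. We show
that $f$ is bounded in $BMO(D)$. The lemma then follows from the John--Nirenberg
inequality \cite{JN}.

Let $x\in D$ and $0<s\le\delta/8$. We use \eqref{eq:Decomposition} with
$r=\delta$, where $m$ is now the last index with $r_m\ge8\max(s,K_0h)$. Note that
$\omega\le1$. Applying the gradient estimate in \eqref{eq:Affine} to all terms but
the last, we find
\[
 \|\nabla E_h(v-v_m)\|_{L^\infty(B(x,s))}\le Ch^2\sum_{k=0}^mr_k^{-1}\le Ch^2/s.
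\]
By \eqref{eq:Standard}, we have $\|E_hv_m\|_\LT\le Ch^2s^{d/2}$ if $s\ge K_0h$, and
$\|E_hv_m\|_{L^\infty(\O)}\le Ch^2$ otherwise. In both cases there is a number
$f_0$ with $\|f-f_0\|_{L^2(B(x,s))}\le Cs^{d/2}$.
\end{proof}

\begin{theorem}\label{thm:Upper}
Let $\cT_n$ be meshes of sizes $h_n\to0$. For both discretizations and all data,
$\cE_n^y+\cE_n^u=O(h_n^2|\ln h_n|)$. Moreover, there is a null set
$\mathcal N\subset\O$, depending only on the meshes, such that
\begin{equation}\label{eq:Upper}
 \cE_n^y+\cE_n^u=O(h_n^2\ln n)\qquad\text{as $n\to\infty$}
\end{equation}
for all data with $x_1,\ldots,x_J\notin\mathcal N$. If $h_n=O(\vartheta^n)$ for
some $\vartheta\in(0,1)$, then the right-hand side of \eqref{eq:Upper} is
$O(h_n^2\ln|\ln h_n|)$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:Expansion} gives
\[
 \cE_n^y+\cE_n^u\le Ch_n^2\Big(1+\max_j|\Lambda_n(x_j)|\Big),
\]
and the first assertion follows from \eqref{eq:LogBound}. By
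Lemma~\ref{lem:Exponential}, the set of $x\in D$ with
$|\Lambda_n(x)|>(2/\alpha)\ln n$ has measure at most $Cn^{-2}$. The Borel--Cantelli
lemma shows that $|\Lambda_n(x)|=O(\ln n)$ for almost every $x\in D$. We obtain
\eqref{eq:Upper} by exhausting $\O$ with countably many compact sets. Finally,
$h_n=O(\vartheta^n)$ implies $n=O(|\ln h_n|)$.
\end{proof}

\section{Lower Bounds}\label{sec:Lower}
In this section $\O=(0,1)^d$, the number $1/h$ is an integer, and the vertices of
a mesh are the points of $\bar\O\cap h\Z^d$. We write $z^{(k)}$ for the $k$th
coordinate of $z$, and $\phi_z$ for the nodal basis function of an interior vertex
$z$.

\begin{theorem}\label{thm:Lower}
Let $2\le N_1<N_2<\cdots$ be integers and $h_n=1/N_n$. There are meshes $\cT_n$ of
size $h_n$, with all elements similar to one fixed simplex, and a dense $G_\delta$
set $\mathcal G\subset\O$ with the following properties. Consider either
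discretization and any data with $\bar u(x_1)\neq0$. If $d=3$, assume that no other
tracking point has two coordinates in common with $x_1$. Then
\begin{equation}\label{eq:Lower}
 \limsup_{n\to\infty}\frac{\cE_n^y}{h_n^2\ln n}>0,\qquad\text{and}\qquad
 \limsup_{n\to\infty}\frac{\cE_n^y}{h_n^2|\ln h_n|}>0
 \quad\text{if $x_1\in\mathcal G$}.
\end{equation}
If in addition $\bar u$ is not constant, the same is true of $\cE_n^u$. For $d=2$
and $N_n=2^n$, the meshes can be chosen so that $\cT_{n+1}$ refines $\cT_n$.
\end{theorem}

For $N_n=2^n$ the factor $\ln|\ln h|$ is therefore needed at every position of
$x_1$, and for $N_n=n+1$ so is the full factor $|\ln h|$. The set $\mathcal G$
shows that the exceptional set in Theorem~\ref{thm:Upper} cannot be omitted. The
proof occupies the next two subsections.

\subsection{Reflected Kuhn Meshes}\label{subsec:Kuhn}
Let $c\in\O\cap h\Z^d$. In each grid cube, consider the $d!$ shortest edge paths
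from the vertex closest to $c$ to the opposite vertex. Their convex hulls form a
mesh $\cT_h^c$. It is conforming, because it consists of mirror images of the Kuhn
triangulation with respect to the hyperplanes $z^{(k)}=c^{(k)}$. For $k<l$, let
$|z|_{kl}$ be the length of the vector $(z^{(k)},z^{(l)})$.

\begin{lemma}\label{lem:Kuhn}
On $\cT_h^c$ we have $\Lambda_h(x):A=\sum_{k<l}(A_{kk}+A_{ll})L_{kl}(x)$, where
\[
 L_{kl}(x)=\frac1{6\pi}\ln\frac1{|x-c|_{kl}+h}+O(1)
\]
uniformly in $x\in D$ and in $c$.
\end{lemma}
\begin{proof}
For an interior vertex $z$, let $\epsilon_{kl}=1$ if $|z-c|_{kl}=0$, and
$\epsilon_{kl}=0$ otherwise. Each element has one edge parallel to each axis, and
the partial derivatives of a linear function are the difference quotients along
these edges. So the stiffness matrix couples only the endpoints of such edges,
with weight $h^{d-2}/d!$ for each element that contains the edge.

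For $d=2$ all weights at $z$ are $1$, and $z$ belongs to $6+2\epsilon_{12}$
triangles.

Let $d=3$. In a single cube, the two ends of the paths belong to six tetrahedra
and the other vertices to two. An edge of the cube belongs to two tetrahedra if it
contains an end of the paths, and to one otherwise. Adding up over the adjacent
cubes, we see that $z$ belongs to $24+8\sum_{k<l}\epsilon_{kl}$ tetrahedra, and
that each of the two edges at $z$ normal to the $(k,l)$ plane belongs to
$6+2\epsilon_{kl}$ tetrahedra.

In both dimensions it follows that
\begin{align*}
 -\int_\O\nabla q_A\cdot\nabla\phi_z&=\tr A\int_\O\phi_z
 =h^d\tr A+\frac{h^d}3\sum_{k<l}\epsilon_{kl}\tr A,\\
 \int_\O\nabla I_hq_A\cdot\nabla\phi_z
 &=-h^d\tr A-\frac{h^d}3\sum_{k<l}\epsilon_{kl}(\tr A-A_{kk}-A_{ll}).
\end{align*}
Taking $\chi=G_{x,h}$ in \eqref{eq:Lambda}, we obtain the stated representation
with
\[
 L_{kl}(x)=\frac{h^{d-2}}3\sum_{z:\,|z-c|_{kl}=0}G_{x,h}(z).
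\]
For $d=2$ the sum has the single term $z=c$, and we apply \eqref{eq:G4}. For $d=3$
the sum runs along a grid line. The remainders in \eqref{eq:G4} contribute at most
$C+C\sum_{i\geq1}i^{-3/2}$. With $t=|x-c|_{kl}$, comparison with an integral gives
\[
 \frac h3\sum_z\Phi(|x-z|+h)
 =\frac1{12\pi}\int_{-\delta}^{\delta}\frac{ds}{\sqrt{t^2+s^2}+h}+O(1)
 =\frac1{6\pi}\ln\frac1{t+h}+O(1).\qedhere
\]
\end{proof}

We now let $c$ sweep through $\O$. List the centers of the dyadic subcubes of
$\O$, one generation after the other, and let $c_n$ be a point of
$\O\cap h_n\Z^d$ closest to the $n$th center. If the $n$th cube has side $2^{-m}$,
then $n$ is comparable to $2^{dm}$, and so $h_n\le1/n=o(2^{-m})$.

Let $x\in\O$. For each large $m$, there is a center of generation $m$ each of
whose coordinates exceeds that of $x$ by a number in $[2^{-m},2^{1-m}]$. Hence,
for every $x\in\O$, there are infinitely many $n$ with
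\begin{equation}\label{eq:Sweep}
 C^{-1}n^{-1/d}\le|x-c_n|_{kl}+h_n\le Cn^{-1/d}\qquad\forall\,k<l.
\end{equation}
In particular every tail of $(c_n)$ is dense in $\O$. By Baire's theorem,
\[
 \mathcal G=\O\cap\bigcap_{m\ge1}\bigcup_{n\ge m}B(c_n,h_n)
\]
is a dense $G_\delta$ set.

Take $\cT_n=\cT_{h_n}^{c_n}$. Along the subsequence where \eqref{eq:Sweep} holds
for $x=x_1$, Lemma~\ref{lem:Kuhn} gives
\[
 \Lambda_n(x_1)=\frac{d-1}{6\pi d}(\ln n)I+O(1).
\]
For $j\ne1$ we have $|x_j-c_n|_{kl}\to|x_j-x_1|_{kl}>0$ along this subsequence, and
so $\Lambda_n(x_j)=O(1)$. Thus $\Theta_n=O(h_n^2)$, and \eqref{eq:Expansion} yields
the first inequality in \eqref{eq:Lower}.

If $x_1\in\mathcal G$, we argue in the same way along a subsequence with
$|x_1-c_n|<h_n$, where $\Lambda_n(x_1)=\frac{d-1}{6\pi}|\ln h_n|I+O(1)$. The
assertions about $\cE_n^u$ follow from \eqref{eq:ControlLower}. This proves
Theorem~\ref{thm:Lower} except for its last sentence.

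\subsection{Nested Meshes in Two Dimensions}\label{subsec:Nested}
Let $d=2$, and cut each grid square along one of its diagonals. We describe the
mesh by the function $\sigma$ that equals $1$ on the squares whose diagonal has
positive slope and $-1$ on the others. For example, $\cT_h^c$ corresponds to
\[
 \tau_c(z)=\operatorname{sign}\big[(z^{(1)}-c^{(1)})(z^{(2)}-c^{(2)})\big].
\]
The stiffness matrix is the five-point stencil for every $\sigma$. An interior
vertex $z$ belongs to $6+\frac12\Box\sigma(z)$ triangles, where
$\Box\sigma=\sigma_{NE}+\sigma_{SW}-\sigma_{NW}-\sigma_{SE}$ is formed from the
four squares at $z$. Hence $\int_\O\phi_z=h^2(1+\Box\sigma(z)/12)$, and
\eqref{eq:Lambda} becomes
\begin{equation}\label{eq:FivePoint}
 \Lambda_h^0=0,\qquad
 4\lambda_h(z)-\sum_{|z'-z|=h}\lambda_h(z')=\frac1{12}\Box\sigma(z),
\end{equation}
where $z'$ runs over vertices. In particular $\Theta_h=h^2$.

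We compare $\lambda_h$ with the truncated singular integral
\[
 T_rf(x)=\frac1{12}\int_{\O\setminus B(x,r)}\mathcal K(z-x)f(z)\,dz,\qquad
 \mathcal K(z)=\p_1\p_2\Phi(|z|)=\frac{z^{(1)}z^{(2)}}{\pi|z|^4}.
\]
The operators $T_r$ are uniformly bounded on $L^2$ (cf.\ \cite[Chapter~II]{Stein}).
If $|f|\le1$, the bounds $|\mathcal K(z)|\le C|z|^{-2}$ and
$|\nabla\mathcal K(z)|\le C|z|^{-3}$ imply
\begin{equation}\label{eq:T1}
 |T_rf(x)-T_{r'}f(x')|\le C\qquad\text{if $|x-x'|\le2r$ and $r\le r'\le8r$}.
\end{equation}
If moreover $\O$ is tiled by squares of side $r$ on each of which $f$ has mean
zero, the same bounds give
\begin{equation}\label{eq:T2}
 |T_rf(x)|\le C.
\end{equation}

\begin{lemma}\label{lem:SingularIntegral}
We have $\lambda_h(x)=T_h\sigma(x)+O(1)$ uniformly in $x\in D$ and in $\sigma$.
\end{lemma}
\begin{proof}
The five-point operator in \eqref{eq:FivePoint}, taken on $\Z^2$, has a
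fundamental solution $g$ with
\[
 g(i)=\Phi(|i|)+g_0+g_2(i)+O(|i|^{-3})\qquad\text{as $|i|\to\infty$},
\]
where $g_0$ is a constant and $g_2$ is smooth away from $0$ and homogeneous of
degree $-2$ (cf.\ \cite{FU,KS}). Extend $\sigma$ by zero. Let $\tilde\lambda$ be
the continuous piecewise linear function with the nodal values
\[
 \tilde\lambda(x)=\frac1{12}\sum_{z\in h\Z^2}g\Big(\frac{z-x}h\Big)\Box\sigma(z)
 =\frac1{12}\sum_Q\sigma|_Q\,\big(g_{NE}+g_{SW}-g_{NW}-g_{SE}\big).
\]
The last sum runs over the grid squares $Q$, and the bracket contains the values
of $g((\cdot-x)/h)$ at the corners of $Q$. If $\dist(x,Q)\ge2h$, the bracket equals
\[
 \int_Q\mathcal K(z-x)\,dz+O\big(h^3/\dist(x,Q)^3\big).
\]
The remainders have a bounded sum, and the other squares contribute $O(1)$. So
$\tilde\lambda=T_h\sigma+O(1)$ at the vertices, and by \eqref{eq:T1} in all of
$\O$. In particular $\|\tilde\lambda\|_\LT\le C$.

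The difference $\lambda_h-\tilde\lambda$ is discrete harmonic in $\O$ by
\eqref{eq:FivePoint}, and bounded in $\LT$ by Lemma~\ref{lem:Localization}. By
\eqref{eq:SW} it is bounded on $D$.
\end{proof}

Lemmas~\ref{lem:Kuhn} and \ref{lem:SingularIntegral} together give
\begin{equation}\label{eq:Corner}
 T_h\tau_c(x)=\frac1{6\pi}\ln\frac1{|x-c|+h}+O(1)
 \qquad\text{for $x\in D$ and $c\in\O\cap h\Z^2$}.
\end{equation}

Now let $h_n=2^{-n}$, take $c_n$ as in Section~\ref{subsec:Kuhn}, and put
$\sigma_1=1$. To obtain $\sigma_{n+1}$, divide each square of side $h_n$ into four.
On the two subsquares crossed by the old diagonal, set $\sigma_{n+1}=\sigma_n$. On
the other two, set $\sigma_{n+1}=\tau_{c_n}$. Each of these two lies in one old
triangle, so the meshes are nested.

The function $\sigma_{n+1}-\frac12(\sigma_n+\tau_{c_n})$ has mean zero on each old
square. It follows from Lemma~\ref{lem:SingularIntegral} and
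\eqref{eq:T1}--\eqref{eq:Corner} that
\[
 \lambda_{n+1}(x_1)=\frac12\lambda_n(x_1)
 +\frac1{12\pi}\ln\frac1{|x_1-c_n|+h_n}+O(1).
\]
The logarithm is bounded below, and by induction so is $\lambda_n(x_1)$. Therefore
\[
 \lambda_{n+1}(x_1)\ge\frac1{12\pi}\ln\frac1{|x_1-c_n|+h_n}-C.
\]
The first component of \eqref{eq:Expansion} shows that
$|\lambda_n(x_1)\bar u(x_1)|\le C(h_n^{-2}\cE_n^y+1)$. So \eqref{eq:Lower} follows
from \eqref{eq:Sweep} and the definition of $\mathcal G$, and
\eqref{eq:ControlLower} transfers it to $\cE_n^u$. The proof of
Theorem~\ref{thm:Lower} is complete.

\subsection{An Exact Law for a Uniform Refinement}\label{subsec:Exact}
There are two common ways to cut a triangle into four. Red refinement joins the
midpoints of the edges. Double bisection bisects the triangle across its longest
edge and then does the same to both halves. Let $\cT_0$ consist of the two halves
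of the unit square. Obtain $\cT_n$ from $\cT_{n-1}$ by double bisection of all
triangles if $n$ is a perfect square, and by red refinement of all triangles
otherwise. Then $h_n=2^{-n}$.

\begin{theorem}\label{thm:Exact}
On these meshes the following holds for almost every
$(x_1,\ldots,x_J)\in\O^J$. For all $\beta,a,b,\xi$ and both discretizations,
\[
 \limsup_{n\to\infty}\frac{\cE_n^y}{h_n^2\ln|\ln h_n|}
 =\frac1{24\pi}\max_{1\le j\le J}|\bar u(x_j)|\,|M^{-1}\be_j|,
\]
where $M$ is the matrix in \eqref{eq:M}.
\end{theorem}
\begin{proof}
Red refinement leaves $\sigma$ unchanged. After double bisection, the four
diagonals in each old square pass through its center. So for
$k^2\le n\le k^2+2k$, the function $\sigma_n$ is a checkerboard whose fields have
side $H=2^{-k^2}$.

Fix $x\in\O$, let $k$ be large, and let $c$ be a point of $H\Z^2$ closest to $x$.
On $B(x,H/4)$ we have $\sigma_n=\pm\tau_c$. Hence, if $h_n\le H/4$,
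\[
 T_{h_n}\sigma_n(x)=\pm\big[T_{h_n}\tau_c(x)-T_{H/4}\tau_c(x)\big]
 +T_{H/4}\sigma_n(x).
\]
Since $\sigma_n$ has mean zero on the grid squares of side $2H$, the estimates
\eqref{eq:T1} and \eqref{eq:T2} show that $T_r\sigma_n=O(1)$ for $H/4\le r\le2H$.
With Lemma~\ref{lem:SingularIntegral} and \eqref{eq:Corner} we obtain, for all
$n$ in the block,
\begin{equation}\label{eq:Checkerboard}
 |\lambda_n(x)|=\frac1{6\pi}\ln\frac H{|x-c|+h_n}+O(1).
\end{equation}

Assume that the coordinates of $x$ are not dyadic rationals. Let $Y_k(x)$ be the
largest $l\le2k$ such that, within each coordinate of $x$, the binary digits in
the positions $k^2+1,\ldots,k^2+l$ are all equal. For $1\le l\le2k$, we have
$Y_k(x)\ge l$ exactly when $\max_i|x^{(i)}-c^{(i)}|<2^{-l}H$. Thus
\eqref{eq:Checkerboard} reads
\begin{equation}\label{eq:Runs}
 |\lambda_n(x)|=\frac{\ln2}{6\pi}\min\big(Y_k(x),n-k^2\big)+O(1).
\end{equation}

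We finish with the classical Borel--Cantelli argument for long runs. With respect
to Lebesgue measure on $\O^J$, the random variables $Y_k(x_j)$ are independent, and
$Y_k(x_j)\ge l$ has probability $4^{1-l}$ for $1\le l\le 2k$. By Markov's
inequality, for each $\vartheta\in(1,4)$ the event $\sum_jY_k(x_j)\ge l$ has
probability at most $C_\vartheta\vartheta^{-l}$. Hence, almost surely,
\begin{equation}\label{eq:BC1}
 \limsup_{k\to\infty}\frac1{\log_4k}\sum_{j=1}^JY_k(x_j)\le1.
\end{equation}
For fixed $j$, the events
\begin{equation}\label{eq:BC2}
 Y_k(x_j)\ge\log_4k\quad\text{and}\quad Y_k(x_i)=1\ \text{for all $i\ne j$}
\end{equation}
are independent and have probabilities at least $(3/4)^{J-1}/k$. So almost surely
infinitely many of them occur.

If $\bar u\equiv0$, then $\cE_n^y=O(h_n^2)$ by \eqref{eq:Expansion}, and both sides
of the formula vanish. Otherwise $M_n\to M$ and
\[
 h_n^{-2}(\mu_n-\mu)=\sum_{j=1}^J\lambda_n(x_j)\bar u(x_j)M_n^{-1}\be_j+O(1),
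\]
where $\mu_n$ is the vector $\mu_h$ on $\cT_n$. For $n$ in the $k$th block,
\[
 \frac{\ln2}{6\pi}\log_4k=\frac{\ln k}{12\pi}
 =\frac{\ln|\ln h_n|}{24\pi}+O(1).
\]
The inequality ``$\le$'' now follows from \eqref{eq:Runs} and \eqref{eq:BC1}. The
inequality ``$\ge$'' follows from \eqref{eq:Runs} and \eqref{eq:BC2} with
$n=k^2+2k$.
\end{proof}

\begin{remark}
Either rule alone gives $\cE_n^y+\cE_n^u=O(h_n^2)$ for all tracking points. Indeed,
$\lambda_n=0$ for red refinement by \eqref{eq:FivePoint}, and $\lambda_n=O(1)$ for
double bisection by Lemma~\ref{lem:SingularIntegral}, \eqref{eq:T1} and
\eqref{eq:T2}. Second order convergence is lost only because the rules are mixed.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusion}
The logarithm in \eqref{eq:Known} is governed by the values of $\Lambda_h$ at the
tracking points. On one mesh this function is large only on a small set, but along
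a sequence of meshes these sets can visit every point. The balance between the two
effects gives the factor $\ln n$. By \eqref{eq:Localization}, the bounds for
$\Lambda_n$ also describe the pointwise error of the Ritz projection of any
function in $X\cap C^{2,1/2}_{\rm loc}(\O)$.

The upper bound holds on all convex polygons and polyhedra, whereas the examples
are built on the square and the cube. We have not tracked the dependence of the
constants on $\beta$ or on the tracking points. For $d=3$ the control is measured
in $L^{3/2}(\O)$, because \eqref{eq:G4} does not determine the sign of $G_{x,h}$
within distance $O(h)$ of its pole. The proof of \eqref{eq:ControlUpper} gives the
same upper bounds in $L^2(\O\setminus Z_h)$, but we do not claim them in $\LT$.

\appendix
\section{Estimates for Discrete Green's Functions}\label{app:Green}
\begin{proof}[Proof of Lemma~\ref{lem:Green}]
For $\phi\in\LT$ and $\psi=S\phi$, we have
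\[
 \int_\O(G_x-G_{x,h})\phi\,dz=E_h\psi(x).
\]
So \eqref{eq:Standard} gives \eqref{eq:G1}, in fact uniformly for all $x\in\O$.

If $\phi=0$ on $B(x,2\delta)$, then $\psi$ is harmonic there. Hence
$\tr\nabla^2\psi(x)=0$ and
$\|\psi\|_{C^{2,1/2}(\bar B(x,\delta))}\le C\|\phi\|_\LT$, and
\eqref{eq:Localization} gives \eqref{eq:G3}.

Let $r=h^{1/2}$. If $\phi=0$ on $B(x,2r)$, the mean value property yields
$|\nabla^2\psi|\le Cr^{-d/2}\|\phi\|_\LT$ on $\bar B(x,r)$. By
Lemma~\ref{lem:Dyadic},
\[
 \|G_x-G_{x,h}\|_{L^2(\O\setminus B(x,2r))}\le Ch^{2-d/4}|\ln h|\le Ch.
\]
By H\"older's inequality and \eqref{eq:G1}, the $L^{6/5}$ norm over $B(x,2r)$ is at
most $Cr^{d/3}h^{2-d/2}\le Ch$. This proves \eqref{eq:G2}.

For \eqref{eq:G4}, let $r=|x-z|$. If $r\ge\delta$, then $G_{z,h}$ is discrete
harmonic in $B(x,\delta)$ and bounded in $\LT$. So $G_{x,h}(z)=G_{z,h}(x)$ is
bounded by \eqref{eq:SW}, and $\Phi(\varrho)$ is bounded as well.

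Suppose that $r<\delta$. Put $s=\max(r/2,K_0h)$, which is comparable to $\varrho$,
and let $B=B(x,s)$ and $g=S(\mathbf 1_B/|B|)$. Then
$|g|_{H^2(\O)}\le Cs^{-d/2}$, and by \eqref{eq:Green},
\begin{equation}\label{eq:Smoothed}
 g=\Psi(x,\cdot)+\frac1{|B|}\int_B\Phi(|\zeta-\cdot|)\,d\zeta.
\end{equation}
Thus $G_x-g$ vanishes outside $B$, and $\|G_x-g\|_\LT\le Cs^{2-d/2}$ by scaling.
Consider
\[
 v_h=G_{x,h}-R_hg=(G_{x,h}-G_x)+(G_x-g)+E_hg.
\]
If $s=r/2$, then $B(z,s)$ is disjoint from $B$. On this ball $v_h$ is discrete
harmonic and has $L^2$ norm at most $Ch^{2-d/2}$. If $s=K_0h$, the same bound holds
for $\|v_h\|_\LT$. We use \eqref{eq:SW} in the first case and an inverse estimate
in the second. Together with \eqref{eq:Standard} this gives
\[
 |G_{x,h}(z)-g(z)|\le|v_h(z)|+|E_hg(z)|\le Ch^{2-d/2}\varrho^{-d/2}.
\]
Finally, \eqref{eq:Smoothed} implies
$g(z)=\Phi(\varrho)+O(1+h\varrho^{1-d})$. In the first case this is because
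$g(z)=\Phi(r)+\Psi(x,z)$, and in the second it follows by scaling. Since
$h\varrho^{1-d}\le h^{2-d/2}\varrho^{-d/2}$, we obtain \eqref{eq:G4}.
\end{proof}

\section{Averaging and Truncation}\label{app:Average}
The following argument needs no assumption on the set where $v\in\{a,b\}$.

\begin{proof}[Proof of Lemma~\ref{lem:Average}]
Only the projection onto piecewise constants has to be considered. Extend $v$
boundedly to $H^2(\R^d)$ and $\phi$ by zero, and normalize both norms in the
statement to $1$. By Sobolev embedding, $\nabla v$ is then bounded in $L^6$ and
$\phi$ in $L^2$. Let $t_\pm=\max(\pm t,0)$. Since $P(t)=a+(t-a)_+-(t-b)_+$, it
suffices to estimate $\int_\O\phi\,[(Q_hf)_+-f_+]\,dz$ for $f=v-a$ and $f=v-b$.

First, we have
\[
 \Big|\int_\O\phi\,[Q_h(f_+)-f_+]\,dz\Big|
 \le\|\phi-Q_h\phi\|_{L^{6/5}(\O)}\|Q_h(f_+)-f_+\|_{L^6(\O)}\le Ch^2.
\]
Next, let $\mathcal A_hf(z)$ be the mean of $f$ over $B(z,2h)$. The closure of this
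ball contains the element of $z$ and has comparable volume. Hence
\begin{align*}
 0\le Q_h(f_+)-(Q_hf)_+&=\min\big(Q_h(f_+),Q_h(f_-)\big)\\
 &\le C\min\big(\mathcal A_h(f_+),\mathcal A_h(f_-)\big)
 =C\big[\mathcal A_h(f_+)-(\mathcal A_hf)_+\big]\\
 &\le C\big[\mathcal A_h(f_+)-f_+\big]+C|f-\mathcal A_hf|.
\end{align*}
We multiply by $\phi\ge0$ and integrate. The last term contributes $O(h^2)$,
because $\|f-\mathcal A_hf\|_{L^2(\R^d)}\le Ch^2|v|_{H^2(\R^d)}$. With $B=B(0,2h)$,
a change of variables shows that $\int\phi\,[\mathcal A_h(f_+)-f_+]\,dz$ equals
\[
 -\frac1{2|B|}\int_B\int_{\R^d}[\phi(z+\zeta)-\phi(z)]
 [f_+(z+\zeta)-f_+(z)]\,dz\,d\zeta.
\]
This is at most $2h^2\|\nabla\phi\|_{L^{6/5}}\|\nabla v\|_{L^6}\le Ch^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Andreev} V.B. Andreev, \emph{The logarithmic factor in the
$L_\infty$-norm error estimate for linear finite elements is sharp} (in Russian),
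Semin. I. Vekua Inst. Appl. Math. Rep. \textbf{4} (1989), no.~3, 17--20.

\bibitem{AOS} H. Antil, E. Ot\'arola and A.J. Salgado, \emph{Some applications of
weighted norm inequalities to the error analysis of PDE-constrained optimization
problems}, IMA J. Numer. Anal. \textbf{38} (2018), 852--883.

\bibitem{BMV} N. Behringer, D. Meidner and B. Vexler, \emph{Finite element error
estimates for optimal control problems with pointwise tracking}, Pure Appl. Funct.
Anal. \textbf{4} (2019), 177--204.

\bibitem{BLR} H. Blum, Q. Lin and R. Rannacher, \emph{Asymptotic error expansion
and Richardson extrapolation for linear finite elements}, Numer. Math.
\textbf{49} (1986), 11--37.

\bibitem{BS} S.C. Brenner and L.-Y. Sung, \emph{A new error analysis for a point
tracking elliptic distributed optimal control problem with pointwise control
constraints}, arXiv preprint, August 2026.

\bibitem{BDE} C. Brett, A. Dedner and C. Elliott, \emph{Optimal control of
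elliptic PDEs at points}, IMA J. Numer. Anal. \textbf{36} (2016), 1015--1050.

\bibitem{Casas} E. Casas, \emph{$L^2$ estimates for the finite element method for
the Dirichlet problem with singular data}, Numer. Math. \textbf{47} (1985),
627--632.

\bibitem{CGY} L. Chang, W. Gong and N. Yan, \emph{Numerical analysis for the
approximation of optimal control problems with pointwise observations}, Math.
Methods Appl. Sci. \textbf{38} (2015), 4502--4520.

\bibitem{Ciarlet} P.G. Ciarlet, \emph{The Finite Element Method for Elliptic
Problems}, North-Holland, Amsterdam, 1978.

\bibitem{Duran} R.G. Dur\'an, \emph{Quasi-optimal estimates for finite element
approximations using Orlicz norms}, Math. Comp. \textbf{49} (1987), 17--23.

\bibitem{FU} Y. Fukai and K. Uchiyama, \emph{Potential kernel for two-dimensional
random walk}, Ann. Probab. \textbf{24} (1996), 1979--1992.

\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains},
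Pitman, Boston, 1985.

\bibitem{Haverkamp} R. Haverkamp, \emph{Eine Aussage zur $L_\infty$-Stabilit\"at
und zur genauen Konvergenzordnung der $H^1_0$-Projektionen}, Numer. Math.
\textbf{44} (1984), 393--405.

\bibitem{Hinze} M. Hinze, \emph{A variational discretization concept in control
constrained optimization: the linear-quadratic case}, Comput. Optim. Appl.
\textbf{30} (2005), 45--61.

\bibitem{JN} F. John and L. Nirenberg, \emph{On functions of bounded mean
oscillation}, Comm. Pure Appl. Math. \textbf{14} (1961), 415--426.

\bibitem{Kopteva} N. Kopteva, \emph{Logarithm cannot be removed in maximum norm
error estimates for linear finite elements in 3D}, Math. Comp. \textbf{88} (2019);
arXiv:1710.03262.

\bibitem{KS} G. Kozma and E. Schreiber, \emph{An asymptotic expansion for the
discrete harmonic potential}, Electron. J. Probab. \textbf{9} (2004), 1--17.

\bibitem{LP} D. Leykekhman and M. Pruitt, \emph{On the positivity of discrete
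harmonic functions and the discrete Harnack inequality for piecewise linear finite
elements}, Math. Comp. \textbf{86} (2017), 1127--1145.

\bibitem{MR} C. Meyer and A. R\"osch, \emph{Superconvergence properties of optimal
control problems}, SIAM J. Control Optim. \textbf{43} (2004), 970--985.

\bibitem{RS} R. Rannacher and R. Scott, \emph{Some optimal error estimates for
piecewise linear finite element approximations}, Math. Comp. \textbf{38} (1982),
437--445.

\bibitem{SW1} A.H. Schatz and L.B. Wahlbin, \emph{Interior maximum norm estimates
for finite element methods}, Math. Comp. \textbf{31} (1977), 414--442.

\bibitem{SW2} A.H. Schatz and L.B. Wahlbin, \emph{Interior maximum-norm estimates
for finite element methods, Part II}, Math. Comp. \textbf{64} (1995), 907--928.

\bibitem{Scott} R. Scott, \emph{Finite element convergence for singular data},
Numer. Math. \textbf{21} (1973), 317--327.

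\bibitem{Stein} E.M. Stein, \emph{Singular Integrals and Differentiability
Properties of Functions}, Princeton University Press, Princeton, 1970.

\bibitem{VM} B. Vexler and D. Meidner, \emph{Numerical Analysis for Elliptic
Optimal Control Problems}, Springer, Cham, 2025.
\end{thebibliography}

\end{document}
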